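\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\BL{{\mathbb L}}
\def\BR{{\mathbb R}}
\def\qed{\hfill$\Box$\vskip 5pt}

\begin{document}

\title{A necessary and sufficient condition for moment convergence of $Z$-estimators with random information and mixed rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The general theorems on convergence of the $p$-th moment of a $Z$- or $M$-estimator ask for more than $p$ moments of the inverse information and for a rate in the law of large numbers for the Hessian. We remove the second requirement and find the sharp form of the first. For estimating functions whose noise is a martingale, we give a necessary and sufficient condition for moment convergence of all approximate solutions. Neither concavity nor differentiability is assumed, and the rate matrix is arbitrary. In regular models it is enough that $(\kappa_n\log\kappa_n)^{p/2}$ be uniformly integrable, where $\kappa_n$ is the norm of the inverse information. This is optimal, including the logarithm, even for maximum likelihood estimators. For ergodic diffusions we replace the usual polynomial growth of the observation horizon by logarithmic growth, with a constant that is exact for log-linear diffusion coefficients. Volatility models and independent data are also treated.
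\end{abstract}

\section{Introduction}

This paper asks when the convergence in distribution of a $Z$-estimator extends to its moments. We first review the known conditions and outline our answer. We then describe three examples to which it applies.

\subsection{Moment convergence of $Z$-estimators}

To fix ideas, let $X_1,X_2,\dots$ be i.i.d., and let $\widehat\theta_n$ solve $\sum_{k=1}^n g(X_k;\theta)=0$. The classical theory shows that $\widehat u_n=R_n(\widehat\theta_n-\theta_0)$, with $R_n=\sqrt n$, converges in distribution to some $\widehat u$. To study bias, prediction error or information criteria one needs more, namely
\begin{equation}\label{moment}
E[\psi(\widehat u_n)]\to E[\psi(\widehat u)]\in\BR\quad\mbox{for all continuous $\psi$ with }|\psi(x)|\le C(1+\|x\|)^p .
\end{equation}
The same question arises for stochastic processes. There $R_n$ may be a matrix containing several rates, and the information may be random.

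The subject goes back to Ibragimov and Has'minskii (1981). Yoshida (2011) made their program widely applicable through a polynomial type large deviation inequality. It was streamlined in Yoshida (2021) and extended to regularized estimation with mixed rates by Masuda and Shimizu (2017). Nishiyama (2010) used maximal inequalities instead, and Chan and Ing (2011) treated nonlinear stochastic regression.

Our starting point is Theorem 2.2 of Negri and Nishiyama (2012); see also Negri and Nishiyama (2017). Let $\BL_n$ be a $C^2$ contrast on a bounded, open, convex set $\Theta$, let $R_n$ be diagonal, and put $Z_n(u)=R_n^{-1}\dot\BL_n(\theta_0+R_n^{-1}u)$. Let $p\ge1$, $\gamma\in(0,1]$ and $1/a+1/b=1$. Under its condition [M1], that theorem shows that $\widehat u_n$ is asymptotically $L_p$-bounded if $Z_n(0)$ and $Z_n(\widehat u_n)$ are asymptotically $L_{pa}$-bounded and there are random matrices $\ddot M(\theta)\le-J<0$ such that
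\begin{equation}\label{NN}
\begin{array}{c}
\Xi_n:=\sup_\theta\|R_n^\gamma\{R_n^{-1}\ddot\BL_n(\theta)R_n^{-1}-\ddot M(\theta)\}\|\to0\ \mbox{ in }L_{pa/\gamma},\\[4pt]
E[\|J^{-1}\|^{pb/\gamma}]<\infty .
\end{array}
\end{equation}
Thus it needs concavity in the limit, a rate for the Hessian, and more than $p$ moments of $\|J^{-1}\|$. The last two requirements also appear in conditions [S1]--[S3] of Yoshida (2021). Yet the typical limit $J^{-1/2}{\cal N}$, with ${\cal N}$ standard Gaussian and independent of $J$, has a $p$-th moment as soon as $\|J^{-1}\|$ has $p/2$ moments. The loss occurs because the score and the information are estimated separately, although a small information makes the score small too.

We therefore measure the noise at each parameter value by its own random variance. This gives the following results.
\begin{itemize}
\item The moments of all approximate solutions converge if and only if the radius of the region where the signal-to-noise ratio is at most logarithmic is uniformly integrable to the same order (Theorem \ref{iff}).
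\item Uniform integrability of $(\kappa_n\log\kappa_n)^{p/2}$ is sufficient, where $\kappa_n$ is the norm of the inverse information (Theorem \ref{LlogL}). No convergence of the Hessian is required. The theorem quoted above is recovered as a special case.
\item This condition cannot be weakened, whatever the tail of the inverse information (Theorem \ref{sharp}).
\end{itemize}

The tools have a history. The exponential supermartingale we use is due to Barlow, Jacka and Yor (1986); see de la Pe\~na, Klass and Lai (2004) for its role in self-normalization. Slicing the range of a random variance appears in Liptser and Spokoiny (2000). Uniform martingale bounds have been used in estimation by van de Geer (1995) and Abbasi-Yadkori, P\'al and Szepesv\'ari (2011), among others. For a scalar martingale divided by its bracket, tail bounds through the Laplace transform of the bracket are in Bercu and Touati (2008), and logarithmic losses under adaptive sampling are studied by Shin, Ramdas and Rinaldo (2021). Closest in spirit, Golubev and Spokoiny (2009) show that a minimum contrast estimator concentrates on the level sets of a non-random rate function, under exponential moment conditions. Here the level sets are random, exponential moments are not needed, and the criterion has a converse.

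\subsection{Notations and examples}\label{examples}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_q$ for the $L_q$-norm. The letters $c,C$ denote positive constants that do not depend on $n$ or on the parameter. We put
\[
w(u)=3+\|u\|,\qquad \ell(u)=\log w(u)\ge1 .
\]
The probability space is complete and atomless, and all random fields are jointly measurable. Fix $p>0$. Random vectors $Y_n$ are called {\em $p$-uniformly integrable} ($p$-UI) if
\[
\lim_{r\to\infty}\limsup_{n\to\infty}E[\|Y_n\|^p;\|Y_n\|>r]=0 .
\]
When $\widehat u_n$ converges in distribution to $\widehat u$, (\ref{moment}) holds if and only if $\widehat u_n$ is $p$-UI. So we state our results in terms of this property.

\vskip 10pt
{\em Example A: Ergodic diffusion process.} A stationary solution of
\[
dX_t=S(X_t;\alpha_0)dt+\sigma(X_t;\beta_0)dW_t
\]
is observed at $t_k=kh$, $k=0,\dots,n$, where $h=h_n$, $T_n=nh\to\infty$ and $nh^2\to0$. The rates are $\sqrt{T_n}$ for $\alpha$ and $\sqrt n$ for $\beta$, and the contrast is
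\begin{equation}\label{contrast}
\BL_n(\alpha,\beta)=-\sum_{k=1}^n\left\{\log\sigma(X_{t_{k-1}};\beta)+\frac{|X_{t_k}-X_{t_{k-1}}-hS(X_{t_{k-1}};\alpha)|^2}{2h\,\sigma(X_{t_{k-1}};\beta)^2}\right\}.
\end{equation}
Moment convergence is known when $T_n\ge n^\varepsilon$; see Yoshida (2011), Uchida and Yoshida (2012) and, recently, Nguyen (2026). We show that the true borderline is $T_n\asymp\log n$, and we identify the constant.

\vskip 10pt
{\em Example B: Volatility of diffusion process.} Now $T_n=T$ is fixed, the drift is an unknown Lipschitz function $S_0$, and $X$ need not be stationary. We use (\ref{contrast}) with $S\equiv0$, without $\alpha$, and with rate $\sqrt n$. The information is random. For log-linear $\sigma$ we obtain convergence of every moment below the critical order of the limit law. The theorems cited above reach at most half of that order.

\vskip 10pt
{\em Example C: Independent data.} For a possibly non-monotone $g$ on a compact parameter set and $p>2$, we need only one moment of the Lipschitz constant of $g$, and a tail of order $1+p/2$ for $g$ itself.

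\vskip 10pt
These examples are treated in Sections \ref{A}, \ref{B} and \ref{C}.

\section{Moment convergence of $Z$-estimators}\label{main}

Let $U_n\subset\BR^d$ be non-random Borel sets. In applications $U_n=R_n(\Theta-\theta_0)$, where $\Theta$ may be unbounded and $R_n$ is any non-random invertible matrix. Let $Z_n(u)$, $u\in U_n$, be an $\BR^m$-valued random field, and let ${\cal T}\subset\BR^m$ be a non-empty closed set. We consider the relation
\[
Z_n(u)\in{\cal T}.
\]
The choice ${\cal T}=\{0\}$ gives $Z$-estimators. The choice ${\cal T}=[0,\infty)$, with $Z_n(u)=\BL_n(\theta_0+R_n^{-1}u)-\BL_n(\theta_0)$, covers $M$-estimators.

Suppose that $Z_n=A_n+M_n$, and that $G_n(u)$ are positive definite random $m\times m$ matrices. Typically $A_n$ is a compensator, $M_n$ is a martingale and $G_n$ is a regularized bracket. Nothing is assumed about $A_n$. On $M_n$ and $G_n$ we impose two conditions.

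\vskip 5pt
[C1] For every $L>0$ there is a constant $K$ such that, for all $n$, all $u\in U_n$ and all unit vectors $v$,
\[
P\big(|v^\top M_n(u)|^2>K\ell(u)\,v^\top G_n(u)v\big)\le Kw(u)^{-L}.
\]

[C2] There are constants $N\ge0$, $\delta>0$, $\iota\in(0,1]$ and random variables $H_n\geq1$ with $\sup_nE[H_n^\delta]<\infty$ such that, for all $u,u'\in U_n$ with $\|u-u'\|\le1$,
\begin{eqnarray*}
\|M_n(u)\|+\|G_n(u)\|+\|G_n(u)^{-1}\|&\le&H_nw(u)^N,\\
\|M_n(u)-M_n(u')\|+\|G_n(u)-G_n(u')\|&\le&H_nw(u)^N\|u-u'\|^\iota .
\end{eqnarray*}

In [C2], $N$ may be arbitrarily large and $\delta,\iota$ arbitrarily small, whatever the value of $p$. Condition [C1] is automatic for martingales, by Lemma \ref{martingale} below.

Put $|x|_{n,u}=(x^\top G_n(u)^{-1}x)^{1/2}$. Define the {\em signal-to-noise ratio} and the {\em residual} by
\[
I_n(u)=\inf_{x\in{\cal T}}|A_n(u)-x|_{n,u},\qquad \eta_n(u)=\inf_{x\in{\cal T}}|Z_n(u)-x|_{n,u},
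\]
and define the {\em identification radius} by
\[
\rho_n(K)=\sup\{\|u\|:u\in U_n,\ I_n(u)^2\le K\ell(u)\},\qquad \sup\emptyset=0 .
\]
It is measurable by the projection theorem. A sequence of $U_n$-valued random vectors $\widehat u_n$ is called {\em admissible} if
\[
\limsup_{n\to\infty}E[\exp\{c\,\eta_n(\widehat u_n)^2\}]<\infty\quad\mbox{for some }c>0 .
\]
Exact solutions are admissible. Our main result is the following.

\begin{theorem}\label{iff}
Assume [C1] and [C2], and suppose that an admissible sequence exists. Then the following are equivalent.

(a) For every $K>0$, the sequence $\rho_n(K)$ is $p$-UI.

(b) Every admissible sequence is $p$-UI.

\noindent Under (a), every admissible sequence that converges in distribution satisfies (\ref{moment}). If (a) fails, every admissible sequence can be changed, on events whose probabilities tend to zero, into an admissible sequence that is not $p$-UI.
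\end{theorem}

The next theorem is the form that is convenient in applications. It allows arbitrary residuals.

\begin{theorem}\label{LlogL}
Assume [C1] and [C2], and let $\widehat u_n$ be any $U_n$-valued random vectors. Suppose that one of the following holds.

[K1] There are random variables $\kappa_n,r_n\ge0$ such that
\[
\|u\|^2\le\kappa_n\{I_n(u)^2+\ell(u)\}\quad\mbox{for all $u\in U_n$ with }\|u\|>r_n .
\]
In this case put $Y_n=r_n+\sqrt{\kappa_n}\,\eta_n(\widehat u_n)$.

[K2] We have $m=d$, and there are positive definite random matrices $J_n$ such that, for all $u\in U_n$,
\[
u^\top A_n(u)\le-u^\top J_nu,\qquad u^\top G_n(u)u\le C\{u^\top J_nu+\ell(u)\}.
\]
In this case put $\kappa_n=\|J_n^{-1}\|$ and $Y_n=\kappa_n\|Z_n(\widehat u_n)\|$.

Then, for every $L>0$, there are a constant $K$ and random variables $\zeta_n\geq0$ with $\sup_nE[\zeta_n^L]<\infty$ such that
\begin{equation}\label{pathwise}
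\|\widehat u_n\|\le K\sqrt{\kappa_n\log(3+\kappa_n)}+3Y_n+\zeta_n .
\end{equation}
Hence, if $\sqrt{\kappa_n\log(3+\kappa_n)}$ and $Y_n$ are $p$-UI, or asymptotically $L_p$-bounded, then $\widehat u_n$ has the same property.
\end{theorem}

The necessity in Theorem \ref{iff} concerns the class of approximate solutions; a particular exact solution may behave better. Nevertheless, the condition on $\kappa_n$ cannot be relaxed for exact solutions either.

\begin{theorem}\label{sharp}
Let $\kappa\ge1$ be any random variable with $E[\kappa^{p/2}]<\infty$ and $E[(\kappa\log\kappa)^{p/2}]=\infty$. There is a sequence of one-dimensional likelihood equations satisfying [C1], [C2] and [K2], with every $\kappa_n$ stochastically smaller than $\kappa$, such that the following holds. The unique root $\widehat u_n$ converges in distribution to a mixed normal law with finite $p$-th moment, but $E[|\widehat u_n|^p]=\infty$ for all large $n$.
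\end{theorem}

{\bf Remark 1.} Theorem \ref{LlogL} contains the result quoted at (\ref{NN}). Take $M_n=0$, $G_n$ the identity and ${\cal T}=\{0\}$, and let $D$ be the diameter of $\Theta$. H\"older's inequality gives $\|R_n^{-\gamma}u\|\le D^\gamma\|u\|^{1-\gamma}$ on $U_n$. Integrating the Hessian along the segment from $0$ to $u$, and writing $k=\|J^{-1}\|$, we get
\[
\|u\|\,\|Z_n(u)\|\ge-u^\top Z_n(u)\ge k^{-1}\|u\|^2-\|Z_n(0)\|\,\|u\|-D^\gamma\Xi_n\|u\|^{2-\gamma}.
\]
So [K1] holds with $\kappa_n=9k^2$ and $r_n=3k\|Z_n(0)\|+D(3k\Xi_n)^{1/\gamma}$. By (\ref{NN}) and H\"older's inequality, the right side of (\ref{pathwise}) is asymptotically $L_p$-bounded. When $M_n=0$ the proof of (\ref{pathwise}) is pathwise with $\zeta_n=0$, so random $R_n$ are covered too. All the gain comes from being allowed to take $M_n\ne0$.

\vskip 5pt
{\bf Remark 2.} Theorem 2.2 of Negri and Nishiyama (2012) also offers a condition [M2], in which $\ddot M(\theta)$ is only required to be invertible, with a moment bound on the inverse. For $d=2$ this is not sufficient. Take $\Theta=(-1,1)\times(-1,7)$, $\theta_0=0$, $R_n=\sqrt n$ and $\BL_n(x,y)=n(e^x\cos y-x)$. The normalized Hessian does not depend on $n$ and has eigenvalues $\pm e^x$, but $(0,2\pi)$ is a root. For non-concave problems, [K1] is a valid substitute.

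\vskip 10pt
We prepare two lemmas. The first verifies [C1].

\begin{lemma}\label{martingale}
Under [C2], each of the following implies [C1].

(i) Every $M_n(u)$ is the terminal value of a locally square-integrable martingale starting at zero, in discrete or continuous time, and $G_n(u)\ge[M_n(u)]+\langle M_n(u)\rangle$. For continuous martingales, $G_n(u)\ge\langle M_n(u)\rangle$ is enough.

(ii) There is $\lambda_0>0$ such that, for all $n$, $u$ and unit vectors $v$, some random variable $\Gamma\ge0$ satisfies $v^\top G_n(u)v\ge\Gamma+\ell(u)$ and
\begin{equation}\label{canonical}
E[\exp\{\lambda v^\top M_n(u)-\lambda^2\Gamma/2\}]\le1\quad\mbox{for }|\lambda|\le\lambda_0 .
\end{equation}
\end{lemma}

{\it Proof.} Put $Q=v^\top G_n(u)v$, $w=w(u)$ and $\ell=\ell(u)$. A real locally square-integrable martingale $M$ starting at zero satisfies
\[
E[\exp\{M_t-([M]_t+\langle M\rangle_t)/2\}]\le1;
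\]
see Barlow, Jacka and Yor (1986) and, in discrete time, Bercu and Touati (2008). If $M$ is continuous, $[M]$ may be omitted. So in case (i), the inequality in (\ref{canonical}) holds for all real $\lambda$ with $\Gamma=Q$, and we set $\lambda_0=1$.

By [C2] and Markov's inequality, $w^{-N'}\le Q\le w^{N'}$ with $N'=N+L/\delta$, except on an event of probability at most $Cw^{-L}$. This range is covered by at most $3N'\ell+1$ intervals $[s,2s]$. For one such interval take $\lambda=\lambda_0\sqrt{\ell/(2s)}$. In case (ii), the event $\{Q\le2s\}$ is empty unless $\lambda\le\lambda_0$, so (\ref{canonical}) is available whenever it is needed. On the event $\{s\le Q\le2s,\ |v^\top M_n(u)|^2>K\ell Q\}$ we have
\[
\lambda|v^\top M_n(u)|-\lambda^2\Gamma/2\ge K'\ell,\qquad K'=\lambda_0\sqrt{K/2}-\lambda_0^2/2 .
\]
By (\ref{canonical}) for $\pm\lambda$, this event has probability at most $2w^{-K'}$. Sum over the intervals and take $K$ large. \qed

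The second lemma makes [C1] uniform. Its point is that the price of uniformity is $\log\|u\|$, with no dependence on $n$.

\begin{lemma}\label{uniform}
Assume [C1] and [C2]. For every $L>0$ there are a constant $K_0$ and random variables $\zeta_n\geq0$ with $\sup_nE[\zeta_n^L]<\infty$ such that, almost surely,
\begin{equation}\label{noise}
|M_n(u)|_{n,u}^2\le K_0\ell(u)\quad\mbox{for all $u\in U_n$ with }\|u\|>\zeta_n .
\end{equation}
For such $u$ we therefore have $|I_n(u)-\eta_n(u)|\le\sqrt{K_0\ell(u)}$.
\end{lemma}

{\it Proof.} For $j\ge1$ put $r=2^j$ and $U_{n,j}=\{u\in U_n:r\le w(u)<2r\}$. Let
\[
a=2N+(L+1)/\delta,\qquad b=(2a+2)/\iota,\qquad \varepsilon=r^{-b}.
\]
Choose $\varepsilon$-nets of $U_{n,j}$ and of the unit sphere of $\BR^m$, consisting of points of these sets. They yield at most $Cr^{(1+b)d+bm}$ pairs $(u',v')$. Let $K$ be the constant of [C1] for the exponent $L+1+(1+b)d+bm$. Let $\Omega_{n,j}$ be the event that $H_n\le r^{(L+1)/\delta}$ and that
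\[
|v'^\top M_n(u')|^2\le K\ell(u')\,v'^\top G_n(u')v'
\]
for all these pairs. Then $P(\Omega_{n,j}^c)\le C2^{-j(L+1)}$.

On $\Omega_{n,j}$ we have $H_nw(u)^N\le r^a$ throughout $U_{n,j}$. Take $u\in U_{n,j}$, a unit vector $v$, and a pair $(u',v')$ from the nets with $\|u-u'\|\le\varepsilon$ and $\|v-v'\|\le\varepsilon$. Put $Q=v^\top G_n(u)v$. By [C2], $Q\ge r^{-a}$, and both
\[
|v^\top M_n(u)-v'^\top M_n(u')|\quad\mbox{and}\quad|Q-v'^\top G_n(u')v'|
\]
are at most $3r^a\varepsilon^\iota\le r^{-a}$. Since $\ell(u')\le2\ell(u)$, it follows that
\[
|v^\top M_n(u)|^2\le2K\cdot2\ell(u)\cdot2Q+2r^{-2a}\le(8K+2)\ell(u)Q .
\]
Dividing by $Q$ and taking the supremum over $v$ gives the inequality in (\ref{noise}) on $U_{n,j}$, with $K_0=8K+2$.

Put $\zeta_n=\sup_j2^{j+1}1_{\Omega_{n,j}^c}$. Then $E[\zeta_n^L]\le C\sum_j2^{-j}$. If $\|u\|>\zeta_n$ and $u\in U_{n,j}$, then $2^{j+1}>\zeta_n$, so $\Omega_{n,j}$ occurs. This proves (\ref{noise}). The last claim is the triangle inequality for the norm $|\cdot|_{n,u}$. \qed

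\vskip 5pt
{\it Proof of Theorem \ref{iff}.} Apply Lemma \ref{uniform} with $L=2p$, so that $\zeta_n$ is $p$-UI.

Assume (a), and let $\widehat u_n$ be admissible with constant $c$. The variables $\zeta_n'=\exp\{c\,\eta_n(\widehat u_n)^2/(2p)\}$ are asymptotically $L_{2p}$-bounded. If $\|\widehat u_n\|>\zeta_n\vee\zeta_n'$, then $\eta_n(\widehat u_n)^2\le(2p/c)\ell(\widehat u_n)$. By the lemma, $I_n(\widehat u_n)^2\le K\ell(\widehat u_n)$ with $K=4p/c+2K_0$. Therefore
\[
\|\widehat u_n\|\le\rho_n(K)\vee\zeta_n\vee\zeta_n',
\]
which proves (b).

Now suppose that (a) fails for some $K$. There are $\varepsilon>0$, integers $n_1<n_2<\cdots$ and finite numbers $t_j>j$ such that $\bar\rho_j=\rho_{n_j}(K)\wedge t_j$ satisfies $E[\bar\rho_j^p;\bar\rho_j>j]>\varepsilon$. By the measurable selection theorem there is, on $\{\bar\rho_j>j\}$, a $U_{n_j}$-valued random vector $u_j^*$ with
\[
I_{n_j}(u_j^*)^2\le K\ell(u_j^*),\qquad\|u_j^*\|>\bar\rho_j/2 .
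\]
Put $\varepsilon'=2^{-p-1}\varepsilon$. For large $j$,
\[
E[\|u_j^*\|^p;\bar\rho_j>j,\ \|u_j^*\|>\zeta_{n_j}]\ge2^{-p}\varepsilon-E[\zeta_{n_j}^p;\zeta_{n_j}>j/2]\ge\varepsilon' .
\]
As $P$ is atomless, the event on the left contains an event $B_j$ with $E[\|u_j^*\|^p;B_j]=\varepsilon'$. Since $\|u_j^*\|>j/2$ on $B_j$, we have $P(B_j)\to0$.

On $B_j$ the lemma gives $\eta_{n_j}(u_j^*)^2\le K'\ell(u_j^*)$ with $K'=2K+2K_0$. Hence, for $c\le p/K'$,
\[
E[\exp\{c\,\eta_{n_j}(u_j^*)^2\};B_j]\le E[w(u_j^*)^p;B_j]\le C .
\]
Take any admissible sequence, and replace its $n_j$-th term by $u_j^*$ on $B_j$ for all large $j$. The new sequence is admissible. It is not $p$-UI, because its $p$-th moment on the event that its norm exceeds $j/2$ is at least $\varepsilon'$ for $n=n_j$. \qed

\vskip 5pt
{\it Proof of Theorem \ref{LlogL}.} Take $K_0$ and $\zeta_n$ from Lemma \ref{uniform}, and write $u=\widehat u_n$. We may assume that $\|u\|>\zeta_n\vee Y_n$. We claim that
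\begin{equation}\label{quadratic}
\|u\|^2\le C\kappa_n\ell(u)+4Y_n^2 .
\end{equation}
Under [K1] this follows from $I_n(u)^2\le2\eta_n(u)^2+2K_0\ell(u)$. Under [K2], put $x=u^\top J_nu$. Then
\begin{eqnarray*}
x\le u^\top M_n(u)-u^\top Z_n(u)&\le&\sqrt{CK_0\ell(u)\{x+\ell(u)\}}+\|u\|\,\|Z_n(u)\|\\
&\le&x/2+C\ell(u)+\|u\|\,\|Z_n(u)\| .
\end{eqnarray*}
So $\|u\|^2\le\kappa_nx\le C\kappa_n\ell(u)+2Y_n\|u\|$, and (\ref{quadratic}) follows again.

By (\ref{quadratic}), either $\|u\|\le3Y_n$, or $\|u\|^2\le s\log(3+\|u\|)$ with $s=2C\kappa_n$. In the second case $\|u\|^2\le s(2+\|u\|)$, so $\|u\|\le s+2$, and hence $\|u\|^2\le s\log(5+s)$. This proves (\ref{pathwise}). For the last assertion take $L=2p$. \qed

\vskip 5pt
{\it Proof of Theorem \ref{sharp}.} Let $W$ be a Brownian motion independent of $\kappa$, and let $\kappa$ be known at time zero. Define the integer $\nu$ by $4^\nu\le\kappa<4^{\nu+1}$, and put $\pi_j=P(\nu=j)$. Then
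\[
\sum_j\pi_j2^{jp}<\infty,\qquad\sum_j\pi_jj^{p/2}2^{jp}=\infty .
\]
Put $\xi_j=W(4^{-j})-W(4^{-j-1})$, and choose $x_j\in(0,\infty]$ so that the independent events $F_j=\{|\xi_j|>x_j2^{-j}\}$ have probabilities $\pi_j$. Since $\pi_j\le C2^{-jp}$, the Gaussian tail gives $x_j^2\ge cj$ for large $j$.

Almost surely only finitely many $F_j$ occur. Let $\nu_n$ be the largest $j\ge n$ for which $F_j$ occurs; if there is none, let $\nu_n=\nu1\{\nu<n\}$. Then $\tau_n=4^{-\nu_n}$ is a stopping time. Moreover, $P(\nu_n\ge j)\le P(\nu\ge j)$ for every $j$, and $P(\nu_n\ne\nu)\to0$.

Consider a Brownian motion with unknown drift $u\in\BR$, observed up to this stopping time, and let the true drift be zero. The score is $Z_n(u)=W(\tau_n)-u\tau_n$. Take $M_n=W(\tau_n)$ and $G_n=J_n=\tau_n$. Then [K2] holds with $\kappa_n=4^{\nu_n}$, which is stochastically smaller than $\kappa$. Condition [C2] holds with $H_n=1+\kappa_n+\sup_{t\le1}|W(t)|$ and $\delta=p/2$, and [C1] follows from Lemma \ref{martingale} (i).

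The root $\widehat u_n=W(\tau_n)/\tau_n$ equals $4^\nu W(4^{-\nu})$ with probability tending to one. So it converges in distribution to $2^\nu{\cal N}$, which has a finite $p$-th moment.

For large $n$ and $j\ge n$ we have $P(\nu_n=j)=\pi_j\prod_{i>j}(1-\pi_i)\ge\pi_j/2$. The sign of $\xi_j$ is independent of $|\xi_j|$ and of the past up to time $4^{-j-1}$. So, given $\nu_n=j$, we have $|W(4^{-j})|\ge|\xi_j|>x_j2^{-j}$ with probability at least $1/2$. Therefore
\[
E[|\widehat u_n|^p]\ge\frac14\sum_{j\ge n,\ \pi_j>0}\pi_j(x_j2^j)^p=\infty .
\]
\qed

\section{Example A: Ergodic diffusion process}\label{A}

We return to Example A of Section \ref{examples}. The first subsection applies to Example B as well. Write $\sigma_0=\sigma(\cdot;\beta_0)$, and let $S_0$ be the true drift. Dots denote derivatives in the parameter. We assume the following.

\vskip 5pt
[D] The parameter sets $\Theta_A$ and $\Theta_B$ are compact and convex, with $\alpha_0$ and $\beta_0$ in their interiors. The functions $S,\dot S,\sigma,\dot\sigma$ are jointly continuous, and Lipschitz in $x$ uniformly in the parameter. Moreover, $0<\inf\sigma\le\sup\sigma<\infty$, the function $\sigma_0$ has two bounded continuous derivatives, and $\sup_tE[|X_t|^q]<\infty$ for all $q>0$, the supremum being over the observation times of the model.

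\vskip 5pt
We consider any estimator $(\widehat\alpha_n,\widehat\beta_n)$ such that
\begin{equation}\label{block}
\BL_n(\widehat\alpha_n,\widehat\beta_n)=\max_\alpha\BL_n(\alpha,\widehat\beta_n)=\max_\beta\BL_n(\widehat\alpha_n,\beta).
\end{equation}
Every maximum point of $\BL_n$ qualifies. Negri and Nishiyama (2012) single out the model $S=\alpha^\top a(\cdot)$, $\sigma=\exp\{\beta^\top b(\cdot)\}$. There $\BL_n$ is concave in each block, so every root of $\dot\BL_n$ qualifies too. The local parameter is
\[
u=(u_A,u_B)=(\sqrt{T_n}(\alpha-\alpha_0),\sqrt n(\beta-\beta_0)).
\]

\subsection{Reduction to the empirical information}

Put
\[
D_n(u)=\sum_{k=1}^n\big\{|\sigma(\cdot;\beta)-\sigma_0|^2+h|S(\cdot;\alpha)-S(\cdot;\alpha_0)|^2\big\}(X_{t_{k-1}}),
\]
and $\kappa_n^*=\sup_{u\in U_n}\|u\|^2/(1+D_n(u))$. The next lemma handles both rates at once.

\begin{lemma}\label{reduction}
Assume [D] in Example A or B. If $\limsup_nE[(\kappa_n^*)^{q/2}]<\infty$ for some $q>p$, then $\widehat u_n$ is $p$-UI for every estimator satisfying (\ref{block}).
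\end{lemma}

{\it Proof.} Choose a constant $\Lambda>0$ such that $(\Lambda+1)\sigma_0^2/\sigma^2\ge2$ everywhere. Take ${\cal T}=[0,\infty)$ and
\[
Z_n(u)=\Lambda\{\BL_n(\alpha,\beta)-\BL_n(\alpha_0,\beta)\}+\BL_n(\alpha,\beta)-\BL_n(\alpha,\beta_0).
\]
By (\ref{block}), $\eta_n(\widehat u_n)=0$. With all coefficients evaluated at $X_{t_{k-1}}$, put
\[
z_k=\frac{X_{t_k}-X_{t_{k-1}}-hS(\cdot;\alpha_0)}{\sqrt h\,\sigma_0},\quad
a_k=\frac{\sqrt h\{S(\cdot;\alpha)-S(\cdot;\alpha_0)\}}{\sigma_0},\quad
\varrho_k=\frac{\sigma_0}{\sigma(\cdot;\beta)},
\]
and $\omega_k=(\Lambda+1)\varrho_k^2-1\in[1,C]$. The $k$-th term of $\BL_n$ is $\log\varrho_k-\varrho_k^2(z_k-a_k)^2/2-\log\sigma_0$. Hence
\[
Z_n(u)=\sum_{k=1}^n\{f_k(z_k^2-1)+g_kz_k-Q_k\},
\]
where
\[
f_k=\frac{1-\varrho_k^2}2,\qquad g_k=\omega_ka_k,\qquad Q_k=\frac{\varrho_k^2-1}2-\log\varrho_k+\frac{\omega_ka_k^2}2 .
\]
Since $Q_k\ge\{(\varrho_k-1)^2+a_k^2\}/2$, we have
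\[
\sum_kQ_k\ge cD_n(u),\qquad\sum_k(f_k^2+g_k^2)\le CD_n(u).
\]

Let $\xi_k=\int_{t_{k-1}}^{t_k}\sigma_0(X_s)dW_s/\{\sqrt h\sigma_0(X_{t_{k-1}})\}$ and $s_k=E[\xi_k^2|{\cal F}_{t_{k-1}}]$. Take
\[
M_n(u)=\sum_{k=1}^n\{f_k(\xi_k^2-s_k)+g_k\xi_k\},\qquad G_n(u)=C_1\{D_n(u)+\ell(u)\},
\]
with a large constant $C_1$. Each $\xi_k$ is the terminal value of a continuous martingale whose bracket is bounded by a constant. So, conditionally on ${\cal F}_{t_{k-1}}$ and with uniform constants, $\xi_k$ is sub-Gaussian and $\xi_k^2-s_k$ is centered and sub-exponential. As $f_k$ is bounded, the Cauchy--Schwarz inequality gives
\[
E[\exp\{\lambda f_k(\xi_k^2-s_k)+\lambda g_k\xi_k\}|{\cal F}_{t_{k-1}}]\le\exp\{C\lambda^2(f_k^2+g_k^2)\}
\]
for $|\lambda|\le\lambda_0$. Thus (\ref{canonical}) holds with $\Gamma=C_1D_n(u)$.

Next we check [C2]. As functions of $u$, both $f_k$ and $g_k$ vanish at zero and have Lipschitz constants at most $Cn^{-1/2}(1+|X_{t_{k-1}}|)^2$. By Burkholder's inequality,
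\[
\|M_n(u)-M_n(u')\|_s\le C_s\|u-u'\|\quad\mbox{for every }s\geq2 .
\]
Extend $M_n$ to $\BR^d$ by composing it with the projection onto the convex set $U_n$. By Kolmogorov's continuity theorem, the $1/2$-H\"older constants $H_{n,i}$ of $M_n$ on the balls of radius $\sqrt d+1$ around the points $i\in{\mathbb Z}^d$ have uniformly bounded expectations. So $\sum_iw(i)^{-d-1}H_{n,i}$ is bounded in $L_1$. Together with $M_n(0)=0$, this gives the bounds on $M_n$ in [C2]. The bounds on $G_n$ hold because $\sqrt{D_n}$ vanishes at zero and has Lipschitz constant at most $C\{n^{-1}\sum_k(1+X_{t_{k-1}}^2)\}^{1/2}$. Lemma \ref{martingale} (ii) now gives [C1].

It remains to bound $A_n=Z_n-M_n$. Put
\[
{\cal R}_n=\sum_{k=1}^n\{(z_k^2-\xi_k^2+s_k-1)^2+(z_k-\xi_k)^2\}.
\]
It\^o's formula for $\sigma_0^2(X)$ gives $\|s_k-1\|_s\le C_sh$. The Lipschitz property of the drift gives $\|z_k-\xi_k\|_s\le C_sh$ in Example A, and $\|z_k-\xi_k\|_s\le C_s\sqrt h$ in Example B. So $\|{\cal R}_n\|_s$ is $O(nh^2)$ in the first case and $O(nh)$ in the second, and it is bounded in both. By the Cauchy--Schwarz inequality,
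\[
cD_n(u)-C\sqrt{D_n(u){\cal R}_n}\le-A_n(u)\le I_n(u)\sqrt{C_1\{D_n(u)+\ell(u)\}} .
\]
Hence $D_n(u)\le C\{I_n(u)^2+\ell(u)+{\cal R}_n\}$. So [K1] holds with $r_n=0$ and $\kappa_n=C(1+{\cal R}_n)\kappa_n^*$. By H\"older's inequality, $\kappa_n$ is asymptotically $L_{q'/2}$-bounded for $p<q'<q$, and Theorem \ref{LlogL} applies. \qed

Let $\Phi_B$ consist of the functions $\{\sigma(\cdot;\beta)-\sigma_0\}/\|\beta-\beta_0\|$ with $\beta\ne\beta_0$, together with the functions $v^\top\dot\sigma(\cdot;\beta_0)$ with $\|v\|=1$. Define $\Phi_A$ from $S$ in the same way. By [D], these classes are uniformly Lipschitz and compact for locally uniform convergence. Put
\[
\chi_t(\Phi)=\inf_{\varphi\in\Phi}\frac1t\int_0^t\varphi(X_s)^2ds,\qquad\Delta_n(t)=\int_0^t|X_s-X_{h\lfloor s/h\rfloor}|^2ds .
\]
Then $\|\Delta_n(t)\|_s\le C_sth$. Since $\varphi(y)^2\ge\varphi(x)^2/2-C|x-y|^2$, we have, for $0<t\le T_n$ and $i=A,B$,
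\begin{equation}\label{lower}
D_n(u)\ge\|u_i\|^2\,T_n^{-1}\{t\chi_t(\Phi_i)/2-C\Delta_n(t)\}.
\end{equation}
Because $\|u_B\|^2\le Cn=CT_n/h$, it follows that
\begin{equation}\label{upper}
\|u_B\|^2\le\frac{CT_n}{t\chi_t(\Phi_B)}\{D_n(u)+\Delta_n(t)/h\}.
\end{equation}

\subsection{Moment convergence}

In the rest of this section we assume [D], the drift condition $xS_0(x)\le C-cx^2$, and the identifiability condition $0\notin\Phi_A\cup\Phi_B$. The process $X$ is then reversible, and its invariant law $\mu$ has density proportional to $\sigma_0^{-2}\exp\int^x2S_0/\sigma_0^2$. Put ${\cal E}(f)=\frac12\mu(\sigma_0^2f'^2)$. For an open interval ${\cal I}$, let
\[
\lambda({\cal I})=\inf\{{\cal E}(f):f\in C_c^\infty({\cal I}),\ \mu(f^2)=1\}
\]
be its principal Dirichlet eigenvalue. Let $\lambda(\Phi)$ be the infimum of $\lambda({\cal I})$ over the intervals on which some $\varphi\in\Phi$ vanishes identically, with $\inf\emptyset=\infty$. Finally, put
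\[
\lambda_*=\lambda(\Phi_B),\qquad\tau=\liminf_{n\to\infty}T_n/\log n .
\]

\begin{theorem}\label{ergodic}
We have $\lambda_*>0$, and the following hold.

(i) If $\tau>0$ and $p<2\lambda_*\tau$, then $\widehat u_n$ is $p$-UI for every estimator satisfying (\ref{block}). In particular, this is true for all $p$ when $T_n/\log n\to\infty$.

(ii) If $E[\chi_1(\Phi_B)^{-q}]<\infty$ for all $q>0$, the same conclusion holds for all $p$, however slowly $T_n$ grows.

(iii) Let $\sigma=\exp\{\beta^\top b(\cdot)\}$, where $b$ and its first two derivatives are bounded and continuous. If $\lambda_*<\infty$ and $p>2\lambda_*\tau$, then $\limsup_nE[\|\widehat u_n\|^p]=\infty$ for some estimator satisfying (\ref{block}). Moreover, there is $\beta_1\ne\beta_0$ such that every estimator $\widetilde\beta_n$ satisfies
\[
\limsup_{n\to\infty}\max_{i=0,1}E_{\beta_i}[\|\sqrt n(\widetilde\beta_n-\beta_i)\|^p]=\infty .
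\]
\end{theorem}

{\bf Remark 3.} Let $S(x;\alpha)=-\alpha x$ with $\alpha_0>0$, let $\beta_0=0$, and let the real function $b$ vanish exactly on $(-\infty,0]$. The ground state on the negative half-line is $f(x)=-x$, so $\lambda_*=\alpha_0$. If $T_n=\tau\log n$, the critical order of moment convergence is therefore $2\alpha_0\tau$. In particular, $T_n\to\infty$ alone is not sufficient in general. We do not decide the case $p=2\lambda_*\tau$.

\vskip 10pt
The proof needs an exponential estimate.

\begin{lemma}\label{occupation}
Let $\Phi$ be $\Phi_A$ or $\Phi_B$. Then $\lambda(\Phi)>0$. For every $\lambda\in(0,\lambda(\Phi))$ there are $\varepsilon,C>0$ such that $P(\chi_T(\Phi)\le\varepsilon)\le Ce^{-\lambda T}$ for all $T>0$.
\end{lemma}

{\it Proof.} For $f\in C_c^\infty(\BR)$, integration by parts gives
\[
-\mu\big(f^2(2xS_0+\sigma_0^2)\big)=2\mu(\sigma_0^2xff').
\]
By the drift condition, $\mu(x^2f^2)\le C\{\mu(f^2)+{\cal E}(f)\}$. Consider a sequence $f_k\in C_c^\infty(\BR)$ with $\mu(f_k^2)=1$ and ${\cal E}(f_k)$ bounded. By this inequality and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly and in $L_2(\mu)$. Its limit $f$ is locally absolutely continuous, with $\mu(f^2)=1$ and ${\cal E}(f)\le\limsup_k{\cal E}(f_k)$.

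If $\lambda(\Phi)=0$, we can choose such $f_k$ and some $\varphi_k\in\Phi$ with $f_k\varphi_k=0$ and ${\cal E}(f_k)\to0$. Along a subsequence, $f_k$ tends to a non-zero constant and $\varphi_k$ tends to some $\varphi\in\Phi$. Then $\varphi=0$, which is excluded.

Fix $\lambda'\in(\lambda,\lambda(\Phi))$ and $\varphi\in\Phi$. Put $V_k(x)=k1\{|x|\le k,\ |\varphi(x)|\ge2/k\}$ and
\[
\lambda_k=\inf\{{\cal E}(f)+\mu(V_kf^2):f\in C_c^\infty(\BR),\ \mu(f^2)=1\}.
\]
We claim that $\lambda_k>\lambda'$ for some $k$. Otherwise, near-minimizers $f_k$ have a limit $f$ as above with ${\cal E}(f)\le\lambda'$. Since $\mu(V_kf_k^2)$ is bounded, $f\varphi=0$. So $\varphi$ vanishes on each component ${\cal I}$ of $\{f\ne0\}$. The function $f1_{\cal I}$ vanishes at the finite endpoints of ${\cal I}$, so truncation and mollification approximate it by elements of $C_c^\infty({\cal I})$ in the norm $\{{\cal E}(\cdot)+\mu(\cdot^2)\}^{1/2}$. Hence ${\cal E}(f1_{\cal I})\ge\lambda(\Phi)\mu(f^21_{\cal I})$. Summing over the components gives ${\cal E}(f)\ge\lambda(\Phi)$, a contradiction.

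Fix such a $k$. The Feynman--Kac formula and the spectral theorem give the standard bound
\[
E\Big[\exp\Big\{-\int_0^TV_k(X_t)dt\Big\}\Big]\le e^{-\lambda_kT}
\]
for the stationary process; see also Wu (2000). Every $\widetilde\varphi$ with $\sup_{|x|\le k}|\widetilde\varphi-\varphi|<1/k$ satisfies $V_k\le k^3\widetilde\varphi^2$. So the probability that $\int_0^T\widetilde\varphi(X_t)^2dt\le2\varepsilon T$ for some such $\widetilde\varphi$ is at most $\exp\{(2k^3\varepsilon-\lambda')T\}$. Cover $\Phi$ by finitely many of these neighborhoods and take $\varepsilon$ small. \qed

\vskip 5pt
{\it Proof of Theorem \ref{ergodic}.} (i) Choose $q>p$ and $\lambda<\lambda_*$ with $q<2\lambda\tau$. With $C$ as in (\ref{lower}) and $\varepsilon$ small, put
\[
F_i=\{\chi_{T_n}(\Phi_i)\le\varepsilon\}\cup\{C\Delta_n(T_n)/T_n>\varepsilon/4\},\qquad i=A,B .
\]
Since $h=o(n^{-1/2})$, the second event has probability $O(n^{-s})$ for every $s$. By Lemma \ref{occupation},
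\[
P(F_A)\le Ce^{-cT_n}+O(n^{-s}),\qquad P(F_B)\le Ce^{-\lambda T_n}+O(n^{-s}).
\]
Outside $F_i$, (\ref{lower}) with $t=T_n$ gives $\|u_i\|^2\le4D_n(u)/\varepsilon$. As the parameter sets are bounded,
\begin{equation}\label{kappa}
\kappa_n^*\le C\{1+T_n1_{F_A}+n1_{F_B}\}.
\end{equation}
Now $T_n\le n$ for large $n$, and $n^{q/2}e^{-\lambda T_n}\to0$. So $\kappa_n^*$ is asymptotically $L_{q/2}$-bounded, and Lemma \ref{reduction} applies.

(ii) Take any $\lambda\in(0,\lambda_*)$ above. By (\ref{upper}) with $t=1$, the factor $n$ in (\ref{kappa}) may be replaced by $T_n\chi_1(\Phi_B)^{-1}\{1+\Delta_n(1)/h\}$. Since $P(F_A)+P(F_B)=O(T_n^{-s})$ for every $s$, H\"older's inequality shows that all moments of $\kappa_n^*$ are asymptotically bounded.

(iii) Every element of $\Phi_B$ is of the form $v^\top b$, with $\|v\|=1$, times a function lying between two positive constants. So there are a unit vector $v$ and a bounded interval ${\cal I}$ such that $v^\top b=0$ on ${\cal I}$ and $2\lambda({\cal I})\tau<p$. Let $F_n=\{X_t\in{\cal I}\mbox{ for all }t\le T_n\}$. The spectral expansion of the process killed on leaving ${\cal I}$, whose ground state is positive, gives $P(F_n)\ge ce^{-\lambda({\cal I})T_n}$. Hence $\limsup_nn^{p/2}P(F_n)=\infty$.

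On $F_n$ the contrast is constant in the direction $v$. Take a maximum point of $\BL_n$ and, on $F_n$, move $\widehat\beta_n$ in this direction to the boundary of $\Theta_B$. The resulting estimator satisfies (\ref{block}), and $\|\widehat u_n\|\ge c\sqrt n$ on $F_n$. This proves the first claim.

For the second, let $\beta_1=\beta_0+tv\in\Theta_B$ with $t>0$. The coefficients for $\beta_0$ and $\beta_1$ agree on ${\cal I}$, so the two invariant densities are proportional on ${\cal I}$. The two laws of the path, restricted to $F_n$, therefore differ by a constant factor that does not depend on $n$. Since $\max_i\|\widetilde\beta_n-\beta_i\|\ge t/2$, the sum of the two risks is at least $cn^{p/2}P(F_n)$. \qed

\section{Example B: Volatility of diffusion process}\label{B}

We turn to Example B of Section \ref{examples}. The variable $\chi_T(\Phi_B)$ is now a form of the key index of Uchida and Yoshida (2013), who give criteria for all its negative moments to be finite. Here we need only a few of them.

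\begin{theorem}\label{volatility}
Assume [D]. If $E[\chi_T(\Phi_B)^{-q/2}]<\infty$ for some $q>p$, then $\sqrt n(\widehat\beta_n-\beta_0)$ is $p$-UI for every maximum point $\widehat\beta_n$ of the contrast.
\end{theorem}

{\it Proof.} By (\ref{upper}) with $t=T$, we have $\kappa_n^*\le C\chi_T(\Phi_B)^{-1}\{1+\Delta_n(T)/h\}$. The last factor is bounded in every $L_s$. Apply H\"older's inequality and Lemma \ref{reduction}, with an exponent between $p$ and $q$. \qed

Let $\sigma=\exp\{\beta^\top b(\cdot)\}$ with $b$ as in Theorem \ref{ergodic} (iii). Suppose that
\[
V=\frac2T\int_0^Tb(X_t)b(X_t)^\top dt
\]
is almost surely invertible, and that the usual limit theorem holds, with limit $V^{-1/2}{\cal N}$ and ${\cal N}$ independent of $V$; see Genon-Catalot and Jacod (1993). By the description of $\Phi_B$ in the last proof of Section \ref{A}, $\chi_T(\Phi_B)$ lies between two constant multiples of $\|V^{-1}\|^{-1}$. Put
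\[
p^*=\sup\{q\ge0:E[\|V^{-1/2}{\cal N}\|^q]<\infty\}=\sup\{q\ge0:E[\|V^{-1}\|^{q/2}]<\infty\}.
\]
Theorem \ref{volatility} gives (\ref{moment}) for every $p<p^*$. For $p>p^*$ the moments tend to infinity, by Fatou's lemma. Condition (\ref{NN}) can hold only when $p<p^*/2$.

Every positive value of $p^*$ occurs. Take $b(x)=e^{-x^2}$, $\beta_0=0$, zero drift and $X_0\sim N(0,s^2)$. For $0<t\le T$, Jensen's inequality gives
\[
V^{-q/2}\le C_t\int_0^te^{qX_r^2}dr,
\]
which is integrable if $2q(s^2+t)<1$. On the event $\{\sup_{r\le T}|W_r|\le1\}$, which is independent of $X_0$, we have $V\le2\exp\{-2(|X_0|-1)_+^2\}$. So $V^{-q/2}$ is not integrable if $2qs^2>1$. Thus $p^*=1/(2s^2)$.

\section{Example C: Independent data}\label{C}

Finally we consider Example C of Section \ref{examples}. Let $\Theta$ be compact, and let $g$ take values in $\BR^m$. Assume that
\[
\|g(x;\theta)-g(x;\theta')\|\le\Lambda(x)\|\theta-\theta'\|,\qquad E[\Lambda(X_1)]<\infty,
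\]
and that $E[g(X_1;\theta_0)]=0$ and $\|E[g(X_1;\theta)]\|\ge c\|\theta-\theta_0\|$ on $\Theta$. Put
\[
F_k=\sup_\theta\|g(X_k;\theta)\|,\qquad Z_n(u)=n^{-1/2}\sum_{k=1}^ng(X_k;\theta_0+n^{-1/2}u).
\]
We consider any $\widehat u_n$ with $\|Z_n(\widehat u_n)\|\le\|Z_n(0)\|$. This includes all roots and all minimum points of $\|Z_n\|$.

\begin{theorem}\label{iid}
If $p>2$ and $P(F_1>t)=o(t^{-1-p/2})$ as $t\to\infty$, then $\widehat u_n$ is $p$-UI. This tail condition is necessary when $g(x;\theta)=x-\theta$, $\Theta=[-1,1]$, $X_1$ is symmetric and $\widehat u_n$ minimizes $|Z_n|$.
\end{theorem}

{\it Proof.} Note that $E[F_1^2]<\infty$. Let $M_n(u)$ be the sum obtained from $Z_n(u)$ by multiplying the $k$-th term by $1\{F_k\le\sqrt n\}$ and centering it. Its terms are bounded by $2$, so (\ref{canonical}) holds with $\lambda_0=1/2$ and $\Gamma=2E[F_1^2]$. In particular, $M_n(0)$ is bounded in every $L_s$. Let $G_n(u)$ be $\Gamma+\ell(u)$ times the identity. Since $M_n$ has Lipschitz constant at most $n^{-1}\sum_k\Lambda(X_k)+E[\Lambda(X_1)]$, [C2] holds, and so does [C1]. Lemma \ref{uniform} with $L=2p$ gives $\|M_n(u)\|\le C\ell(u)$ for $\|u\|>\zeta_n$.

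Put $B_n=n^{-1/2}\sum_kF_k1\{F_k>\sqrt n\}$. For every $u$,
\[
\|Z_n(u)-M_n(u)-\sqrt nE[g(X_1;\theta_0+n^{-1/2}u)]\|\le B_n+E[F_1^2].
\]
Use this at $\widehat u_n$ and at $0$. When $\|\widehat u_n\|>\zeta_n$ we obtain
\[
c\|\widehat u_n\|\le\|M_n(0)\|+2B_n+C\ell(\widehat u_n).
\]
Since also $\|\widehat u_n\|\le C\sqrt n$, it follows that
\[
\|\widehat u_n\|\le\zeta_n+C\{1+\|M_n(0)\|+B_n'\},\qquad B_n'=n^{-1/2}\sum_{k=1}^n(F_k\wedge n)1\{F_k>\sqrt n\}.
\]
By Rosenthal's inequality for non-negative summands and the tail condition,
\[
E[(B_n')^p]\le C\big(\sqrt nE[F_1;F_1>\sqrt n]\big)^p+Cn^{1-p/2}E[(F_1\wedge n)^p]\to0 .
\]
This proves the first claim.

In the location model, $|\widehat u_n|=\sqrt n$ whenever $|\sum_kX_k|\ge n$. So $p$-uniform integrability implies $P(|\sum_kX_k|\ge n)=o(n^{-p/2})$. By L\'evy's inequality, $P(\max_k|X_k|\ge n)\le2P(|\sum_kX_k|\ge n)$. Hence $nP(|X_1|\ge n)=o(n^{-p/2})$, which is the tail condition. \qed

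\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. {\em Adv. Neural Inf. Process. Syst.} {\bf 24}.

Barlow, M.T., Jacka, S.D. and Yor, M. (1986). Inequalities for a pair of processes stopped at a random time. {\em Proc. London Math. Soc.} {\bf 52}, 142--172.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. {\em Ann. Appl. Probab.} {\bf 18}, 1848--1869.

Chan, N.H. and Ing, C.-K. (2011). Uniform moment bounds of Fisher's information with applications to time series. {\em Ann. Statist.} {\bf 39}, 1526--1550.

de la Pe\~na, V.H., Klass, M.J. and Lai, T.L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. {\em Ann. Probab.} {\bf 32}, 1902--1933.

Genon-Catalot, V. and Jacod, J. (1993). On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 29}, 119--151.

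Golubev, Y. and Spokoiny, V. (2009). Exponential bounds for minimum contrast estimators. {\em Electron. J. Stat.} {\bf 3}, 712--746.

Ibragimov, I.A. and Has'minskii, R.Z. (1981). {\em Statistical Estimation: Asymptotic Theory.} Springer.

Liptser, R. and Spokoiny, V. (2000). Deviation probability bound for martingales with applications to statistical estimation. {\em Statist. Probab. Lett.} {\bf 46}, 347--357.

Masuda, H. and Shimizu, Y. (2017). Moment convergence in regularized estimation under multiple and mixed-rates asymptotics. {\em Math. Methods Statist.} {\bf 26}, 81--110.

Negri, I. and Nishiyama, Y. (2012). Moment convergence of $Z$-estimators and $Z$-process method for change point problems. arXiv:1206.6961.

Negri, I. and Nishiyama, Y. (2017). Moment convergence of $Z$-estimators. {\em Stat. Inference Stoch. Process.} {\bf 20}, 387--397.

Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

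Nishiyama, Y. (2010). Moment convergence of $M$-estimators. {\em Statist. Neerlandica} {\bf 64}, 505--507.

Shin, J., Ramdas, A. and Rinaldo, A. (2021). On the bias, risk, and consistency of sample means in multi-armed bandits. {\em SIAM J. Math. Data Sci.} {\bf 3}.

Uchida, M. and Yoshida, N. (2012). Adaptive estimation of an ergodic diffusion process based on sampled data. {\em Stochastic Process. Appl.} {\bf 122}, 2885--2924.

Uchida, M. and Yoshida, N. (2013). Quasi likelihood analysis of volatility and nondegeneracy of statistical random field. {\em Stochastic Process. Appl.} {\bf 123}, 2851--2876.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. {\em Ann. Statist.} {\bf 23}, 1779--1801.

Wu, L. (2000). A deviation inequality for non-reversible Markov processes. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 36}, 435--445.

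Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. {\em Ann. Inst. Statist. Math.} {\bf 63}, 431--479.

Yoshida, N. (2021). Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460.

\endgroup
\end{document}
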